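\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Gaussian integrals and maximal functions on symmetric spaces of non-positive curvature\\
(a weak-type bound of order $(\log d)^2$ in any rank)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a simply connected, non-Euclidean symmetric space of non-positive curvature, with dimension $d$ and volume entropy $h$. The centred Hardy-Littlewood maximal operator of $M$ is shown to have weak-type $(1,1)$ constant at most $C(\log d)^2$, where $C$ is an absolute constant. When only radii $R\geq d/h$ are allowed, the constant is at most $C$. The main tool is a heat equation with drift, satisfied by the Riemannian Gaussian densities of $M$.
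\end{abstract}

\section{Introduction}
Let $M$ be a simply connected Riemannian symmetric space of non-positive curvature, which is not a Euclidean space, and let $d$ be its dimension. This paper compares two ways of averaging a function on $M$,
$$
\Gamma_s f(x)=\frac{1}{Z(\sigma)}\int_M e^{-d^2(x,y)/2\sigma^2}f(y)\,\vol(dy)
\hspace{1cm}
B_Rf(x)=\frac{1}{V(R)}\int_{d(x,y)\leq R}f(y)\,\vol(dy)
$$
Here, $s=\sigma^2$, the Gaussian integral $Z(\sigma)$ is the normalising factor, and $V(R)$ is the volume of a ball of radius $R$. Said~\cite{said} evaluated $Z(\sigma)$ in the complex case and studied its limit as the rank of $M$ goes to infinity. His results show that $Z(\sigma)$ is then exponentially far from its Euclidean counterpart. The question addressed here is whether the averages themselves remain under control in high dimension and high rank.

An operator $T$ has \emph{weak-type constant} at most $A$ if $\vol\{|Tf|>\eta\}\leq A\Vert f\Vert_1/\eta$ for all $f\in L^1(M)$ and $\eta>0$. For the maximal operator $\sup_R B_R|f|$ on $\mathbb{R}^d$, Stein and Str\"omberg~\cite{ss} obtained a constant $O(d)$, and Spector and Stockdale~\cite{spector} obtained $O(\sqrt d\log d)$. On symmetric spaces of non-compact type, Clerc and Stein~\cite{clerc} proved $L^p$ boundedness for $p>1$, and Str\"omberg~\cite{stromberg} proved that the weak-type constant is finite, without estimating it. The closest quantitative result is the bound $O(d\log d)$ of Li and Lohou\'e~\cite{lilohoue} for real hyperbolic spaces. Their method also applies to the other spaces of rank one (see~\cite{li}, which treats $p>1$).

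\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $M$ be as above, and let $h$ be its volume entropy.
\begin{enumerate}
\item[(i)] The operator $\sup_{R>0}B_R|f|$ has weak-type constant at most $C(\log d)^2$. So does $\sup_{s>0}\Gamma_s|f|$.
\item[(ii)] The operator $\sup_{R\geq d/h}B_R|f|$ has weak-type constant at most $C$.
\end{enumerate}
\end{theorem}
The rank of $M$ is arbitrary. The space may be reducible, its factors may be scaled independently, and it may have a Euclidean factor. Str\"omberg's theorem is not used, so it receives a new proof. Whether the factor $(\log d)^2$ can be removed is not decided here.

The Euclidean arguments in~\cite{ss}\cite{spector} dominate balls by Gaussians, and then use the fact that Gaussians are heat kernels. On $M$, the second step breaks down. Already in the complex case, Said's formula (\cite{said}, Proposition 2) shows that the spherical transform of a Gaussian has zeros, which that of a heat kernel does not. The substitute proposed here is a heat equation with a drift. This drift need not be small, but, up to an exponentially small error, it is strictly weaker than the dissipation caused by the spectral gap, by a margin independent of $M$.

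Section \ref{sec:gauss} collects estimates on Gaussian integrals. Section \ref{sec:drift} introduces the drift and deals with large radii. Section \ref{sec:small} deals with small radii, where Gaussians are replaced by thin shells. Section \ref{sec:appl} deduces Theorem \ref{th:main}, and Section \ref{sec:proofs} proves the propositions. Throughout, $C$ and $c$ denote positive absolute constants, and the constants implied by $O(\cdot)$ and $\asymp$ are absolute.

\section{Gaussian integrals}\label{sec:gauss}
The notation follows~\cite{said}\cite{helgason}. Write $M=G/K$, with base point $x_o$ and Cartan decomposition $\mathfrak g=\mathfrak k+\mathfrak p$. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, of dimension $r$, with positive roots $\Delta_+$, multiplicities $m_\lambda$ and positive chamber $\mathfrak a_+$. Any point of $M$ is $\mathrm{Exp}(v)$, where $v=\mathrm{Ad}(k)a$ with $k\in K$ and $a\in\overline{\mathfrak a_+}$. A $K$-invariant function on $M$ is identified with a function of $a$, and this preserves the norm of the gradient. The volume measure corresponds to a multiple of $J(a)\,da$ on $\mathfrak a_+$, and to $\theta(v)\,dv$ on $\mathfrak p$, where
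$$
J(a)=\prod_{\lambda\in\Delta_+}(\sinh\lambda(a))^{m_\lambda}\hspace{1cm}
\theta(v)=\prod_{\lambda\in\Delta_+}\left(\frac{\sinh\lambda(a)}{\lambda(a)}\right)^{m_\lambda}
$$
Note that $J$ is log-concave on $\mathfrak a_+$. Put $\rho=\frac12\sum m_\lambda\lambda$, so that $h=2\Vert\rho\Vert$, and let $L$ be the Laplace operator. The Busemann function $\beta$ in the direction of $\rho$ satisfies $\Vert\nabla\beta\Vert=1$ and $L\beta=h$. Integrating $\varphi^2L\beta$ by parts gives the spectral gap inequality
\begin{equation}\label{eq:gap}
h^2\int_M\varphi^2\leq4\int_M\Vert\nabla\varphi\Vert^2
\end{equation}
Both $d$ and $h^2$ are additive under products. If $M$ is irreducible, then $\sum m_\lambda\lambda(a)^2=q\Vert a\Vert^2$ for a constant $q>0$. A subscript will indicate that a quantity belongs to a factor of $M$, and ``irreducible factor'' will always mean a non-Euclidean one.

Let $\gamma_s=e^{-\Vert v\Vert^2/2s}/Z(\sqrt s)$, and let $\E_s$ denote expectation with respect to this density. Define
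$$
F=L\left(\Vert v\Vert^2/2\right)=r+\sum_{\lambda\in\Delta_+}m_\lambda\,\lambda(a)\coth\lambda(a)
$$
\begin{proposition}\label{prop:F}
The function $F$ is convex on $\mathfrak a$, with $F(0)=d$ and $\Vert\nabla F\Vert\leq h$. Moreover,
\begin{equation}\label{eq:moments}
\E_s\Vert a\Vert^2=s\,\E_sF\hspace{1cm}h^2s\leq\E_sF\leq2d+h^2s
\end{equation}
If $M$ is irreducible, then
\begin{equation}\label{eq:irred}
qd\leq6h^2\hspace{1cm}\Vert\nabla F(a)\Vert^2\leq h^2\left(1-e^{-2q\Vert a\Vert/h}\right)
\end{equation}
\end{proposition}
The first inequality in (\ref{eq:irred}) takes the place of the strange formula, which reads $qd=3h^2/2$ in the complex case. The next proposition attaches a Gaussian to each ball.
\begin{proposition}\label{prop:balls}
Let $n=n(R)=RV'(R)/V(R)$ and $s=s(R)=R^2/n(R)$. Then,
\begin{equation}\label{eq:ns}
d\leq n\leq d+hR\hspace{1cm}1\leq Rs'(R)/s(R)\leq2
\end{equation}
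and the normalised indicator of the ball of radius $R$ satisfies
\begin{equation}\label{eq:domination}
\frac{\mathbf 1_{\{\Vert v\Vert\leq R\}}}{V(R)}\leq C\sqrt n\,\gamma_s
\hspace{1cm}
\frac{\mathbf 1_{\{\Vert v\Vert\leq R\}}}{V(R)}\leq C\,\frac ns\int_s^{2s}\gamma_{\tilde s}\,d\tilde s
\end{equation}
\end{proposition}

\section{The heat equation with a drift}\label{sec:drift}
Theorem \ref{th:main} is invariant under rescaling of the metric. \emph{From now on, $h=1$}, except in the proofs of Propositions \ref{prop:F} and \ref{prop:balls}.

Split $M=M_1\times M_2$, where $M_1$ and $M_2$ are products of de Rham factors, and either may be a point. This splitting is called \emph{adapted to $s$} if
$$
h_N^2\,s\leq2^{11}d_N\ \text{ for each irreducible factor $N$ of $M_1$}\hspace{0.7cm}\text{and}\hspace{0.7cm}h_2^2\,s\geq8d_2
$$
The second factor will diffuse twice as fast as the first. Put
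$$
D=L_1+2L_2\hspace{1cm}H^2=h_1^2+2h_2^2\hspace{1cm}U_s=F_1+2F_2-\Vert a_2\Vert^2/s
$$
Then $1\leq H^2\leq2$. The operator $D$ is the Laplace operator of the symmetric space obtained by halving the metric tensor of $M_2$, and $H$ is the volume entropy of this space. Since $L_j\gamma_s=(\Vert a_j\Vert^2/s^2-F_j/s)\gamma_s$, and since $\partial_s\gamma_s$ and $D\gamma_s$ have integral zero,
\begin{equation}\label{eq:heat}
2\,\partial_s\gamma_s=D\gamma_s+\frac1s\left(U_s-\E_sU_s\right)\gamma_s
\end{equation}
The last term will be written as a drift, whose size is governed by $\Vert\nabla U_s\Vert$. The spectral gap can absorb a drift whose size is a fixed fraction, less than one, of $H$. The following estimate provides such a fraction.
\begin{proposition}\label{prop:gain}
There are absolute constants $c_0,c_1\in(0,1)$ such that, if $s\geq1$ and the splitting is adapted to $s$, the function $\Xi_s=\left(\Vert\nabla U_s\Vert+c_1(1+\Vert a_2\Vert/s)\right)^2$ satisfies
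$$
\E_s\left(\Xi_s-(1-c_0)H^2\right)_+\leq Ce^{-cs}
$$
\end{proposition}
The first consequence is a uniform weak-type bound for operators whose $L^1$ norms are large, or even infinite.
\begin{proposition}\label{prop:large}
The operators $\int_{s_1}^{2s_1}\Gamma_s\,ds$, for any $s_1\geq1$, and $\int_{8d}^\infty\Gamma_s\,ds$ have weak-type constants at most $C$.
\end{proposition}

\section{Small radii}\label{sec:small}
The factor $n/s$ in (\ref{eq:domination}) is of order $(d/R)^2$ when $R\leq d$. For $R$ much smaller than $d$, it is therefore too costly to replace a ball by Gaussians. Averages over thin shells will be used instead. These satisfy a damped wave equation of Euler-Poisson-Darboux type, with a drift which is still controlled by Proposition \ref{prop:gain}.
\begin{proposition}\label{prop:octave}
There are absolute constants $\varepsilon\in(0,1/4)$, $d_0$ and $C_*$ with the following property. Assume $d\geq d_0$ and $0<R_0\leq\varepsilon d$, and put $s_0=s(R_0)$. The weak-type constant of $\sup_{R_0\leq R\leq2R_0}B_R|f|$ is at most
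\begin{itemize}
\item[--] $C(1+s_0)\log d$, if $s_0<C_*\log d$;
\item[--] $C\log d$, if $s_0\geq C_*\log d$.
\end{itemize}
\end{proposition}
Only $O(\log d)$ such intervals of radii need to be considered at a time. This is the localisation principle of Naor and Tao~\cite{naortao}. Their hypothesis on volume growth fails on $M$ at large radii, so a local version will be proved.
\begin{proposition}\label{prop:local}
Let $0<R_1\leq d$ and $A\geq1$. If $\sup_{R'/d\leq R\leq R'}B_R|f|$ has weak-type constant at most $A$ for every $R'\leq R_1$, then $\sup_{R\leq R_1}B_R|f|$ has weak-type constant at most $CA$.
\end{proposition}

\section{Application to the maximal function}\label{sec:appl}
Theorem \ref{th:main} can now be deduced. If $R\geq\omega d$ with $0<\omega\leq1$, then (\ref{eq:ns}) gives $n/s=(n/R)^2\leq4/\omega^2$ and $s\geq\omega^2d/2$. By (\ref{eq:domination}),
\begin{equation}\label{eq:tail}
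\sup_{R\geq\omega d}B_R|f|\leq\frac{C}{\omega^2}\int_{\omega^2d/2}^\infty\Gamma_s|f|\,ds
\end{equation}
For $\omega=1$, the integral is the sum of five operators from Proposition \ref{prop:large} (note that $d\geq2$). This proves (ii).

For (i), increase $d_0$ so that $\varepsilon^2d_0\geq2$. If $d<d_0$, then $V(5R)\leq CV(R)$ for $R\leq d$ by (\ref{eq:ns}), so (i) follows from (ii) and the Vitali covering lemma.

Let $d\geq d_0$. The radii $R\geq\varepsilon d$ contribute a constant $C$, by (\ref{eq:tail}) with $\omega=\varepsilon$ and Proposition \ref{prop:large}. For $R'\leq\varepsilon d$, cover $[R'/d,R']$ by $O(\log d)$ consecutive intervals $[R_0,2R_0]$. By (\ref{eq:ns}), $s_0$ at least doubles from one interval to the next. Hence, the values of $s_0$ below $C_*\log d$ add up to $O(\log d)$, and the constants in Proposition \ref{prop:octave} add up to $O((\log d)^2)$. Proposition \ref{prop:local} gives the same bound for all $R\leq\varepsilon d$ together. This proves (i) for balls. Finally, $\gamma_s$ is an average of normalised indicators of balls, so $\Gamma_s|f|\leq\sup_RB_R|f|$.

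\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:F}}
The function $\psi(x)=x\coth x$ is even and convex, with $\psi(0)=1$. For $x>0$, put $z=1-e^{-2x}$. Then $x\geq z/2+z^2/4$, so $1-\psi'(x)=(x-z/2)/\sinh^2x\geq e^{-2x}$. That is,
\begin{equation}\label{eq:psi}
0\leq\psi'(x)\leq1-e^{-2x}\hspace{1cm}(x\geq0)
\end{equation}
Thus, $F$ is convex and $F(0)=d$. The function $\sum m_\lambda|\lambda(a)|$ is invariant under the Weyl group and equals $2\rho(a)$ on $\mathfrak a_+$, so it is at most $h\Vert a\Vert$ everywhere. Since $|\psi'|\leq1$, this gives $\Vert\nabla F\Vert\leq h$.

The identity in (\ref{eq:moments}) expresses $\int L\gamma_s=0$. Integrating $\gamma_sL\beta$ by parts gives $hs\leq\E_s\Vert a\Vert$, and therefore $h^2s\leq\E_sF$. From $F\leq d+h\Vert a\Vert$, one has
$$
\E_sF\leq d+h\sqrt{s\,\E_sF}\leq d+(h^2s+\E_sF)/2
$$
which is the upper bound in (\ref{eq:moments}).

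Now, let $M$ be irreducible. The ratio $qd/h^2$ does not depend on the scale, so it can be estimated with the metric given by the Killing form, for which $q=1/2$. The following is the fourth-moment case of the non-commutative Khintchine inequality. Let $T_i=\mathrm{ad}(e_i)$, where $(e_i)$ is an orthonormal basis of $\mathfrak p$. These operators are self-adjoint for the Cartan inner product on $\mathfrak g$. The Casimir operator acts on $\mathfrak g$ as the identity, and is the sum of $S=\sum T_i^2$ and a non-negative operator. Hence, $0\leq S\leq 1$, while $\tr S=d$. If $T=\mathrm{ad}(v)$ with $v$ a standard normal vector in $\mathfrak p$, Wick's theorem gives
$$
\E\tr T^2=d\hspace{1cm}\E\tr T^4=2\tr S^2+\sum_{i,j}\tr(T_iT_jT_iT_j)\leq3\tr S^2\leq3d
$$
On the other hand, $\E\tr|T|=4\,\E\rho(a)\leq2h\sqrt d$. By H\"older's inequality, $d^3\leq(2h\sqrt d)^2\times3d$. Thus $d\leq12h^2$, which is $qd\leq6h^2$.

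Finally, let $a\in\mathfrak a_+$. Since $F$ is convex and invariant under root reflections, $(\lambda,\nabla F(a))\geq0$ for all $\lambda\in\Delta_+$. Using $\psi'\leq1$,
$$
\Vert\nabla F\Vert^2=\sum m_\lambda\psi'(\lambda(a))\,(\lambda,\nabla F)\leq(2\rho,\nabla F)=h^2\sum\frac{m_\lambda(\lambda,2\rho)}{h^2}\,\psi'(\lambda(a))
$$
The weights $m_\lambda(\lambda,2\rho)/h^2$ are non-negative and add up to one. The mean of $\lambda(a)$ for these weights is $2q\rho(a)/h^2\leq q\Vert a\Vert/h$. The second part of (\ref{eq:irred}) follows from (\ref{eq:psi}) and Jensen's inequality.

\subsection{Proof of Proposition \ref{prop:balls}}
By the divergence theorem, $n(R)$ is the mean of $F$ over the ball. This gives $d\leq n\leq d+hR$. The function $R^{-d}V(R)=\int_{\Vert v\Vert\leq1}\theta(Rv)\,dv$ is a power series in $R$ with non-negative coefficients, so $n$ is non-decreasing. Since $J$ is log-concave, $V$ is log-concave by Pr\'ekopa's theorem~\cite{prekopa}, so $n/R$ is non-increasing. This proves (\ref{eq:ns}).

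Log-concavity also gives $V(R+x)\leq V(R)e^{xR/s}$. Let $s\leq\tilde s\leq s(1+n^{-1/2})$ and $z=R(1/s-1/\tilde s)$, so that $z^2\tilde s\leq1$. Then,
$$
Z(\sqrt{\tilde s})=\int_0^\infty V(x)\,\frac{x}{\tilde s}\,e^{-x^2/2\tilde s}dx
\leq V(R)e^{-R^2/2\tilde s}\int_{\mathbb R}\frac{R+|x|}{\tilde s}\,e^{zx-x^2/2\tilde s}dx\leq C\sqrt n\,V(R)e^{-R^2/2\tilde s}
$$
Therefore, $1/V(R)\leq C\sqrt n\,\gamma_{\tilde s}$ on the ball. The two bounds in (\ref{eq:domination}) follow by taking $\tilde s=s$ and by averaging over $\tilde s$.

\subsection{Proof of Proposition \ref{prop:gain}}
One has $\Vert\nabla U_s\Vert^2=\Vert\nabla F_1\Vert^2+4\Vert\nabla F_2-a_2/s\Vert^2$. By convexity, $(\nabla F_2,a_2)\geq F_2-d_2$. Proposition \ref{prop:F} therefore gives $\Vert\nabla U_s\Vert^2\leq A_1+4A_2$, where
$$
A_1=\sum_Nh_N^2\left(1-e^{-2q_N\Vert a_N\Vert/h_N}\right)\hspace{1cm}A_2=h_2^2-\frac{2(F_2-d_2)}{s}+\frac{\Vert a_2\Vert^2}{s^2}
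$$
and $N$ runs over the irreducible factors of $M_1$. The density $\gamma_s$ is a product over factors, so (\ref{eq:moments}) applies to each of them. With (\ref{eq:irred}), it yields
$$
\E_s\left(\frac{q_N\Vert a_N\Vert}{h_N}\right)^2\leq36\,\frac{h_N^2s}{d_N}\left(2+\frac{h_N^2s}{d_N}\right)\leq C
$$
By Jensen's inequality, $\E_sA_1\leq(1-2c_0)h_1^2$ for an absolute constant $0<c_0\leq1/4$. Again by (\ref{eq:moments}),
$$
\E_sA_2=h_2^2-\frac{\E_sF_2}{s}+\frac{2d_2}{s}\leq\frac{2d_2}{s}\leq\frac{h_2^2}{4}
$$
Consequently, $\E_s(A_1+4A_2)\leq(1-2c_0)H^2$.

Since $q_N\leq6h_N^2/d_N\leq C/s$ and $\sum h_N^2\leq1$, the function $A_1$ is $(C/s)$-Lipschitz. So are $F_2/s$ and $\xi=\Vert a_2\Vert/s$, and moreover $\E_s\xi^2\leq2$. The law of $a$ is $(1/s)$-strongly log-concave on the convex set $\mathfrak a_+$. By Gaussian concentration~\cite{bgl}, each of these three functions deviates from its mean by more than $x$ with probability at most $2e^{-csx^2}$.

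Take $x$ and $c_1$ to be small absolute constants. Then $\Xi_s\leq(1-c_0)H^2$ outside an event of probability at most $Ce^{-cs}$. Also, $\Xi_s\leq C(1+\xi)^2$, so $\E_s\Xi_s^2\leq C$ for $s\geq1$. The proposition follows from the Cauchy-Schwarz inequality.

\subsection{Proof of Proposition \ref{prop:large}}
Two lemmas are needed, and both will serve again for Proposition \ref{prop:octave}. The first one turns a source term of mean zero into a drift.
\begin{lemma}\label{lem:stein}
Let $\pi$ be either the measure $\gamma_s\vol$, with $\kappa=1/s$, or the normalised area measure of the sphere $\Vert v\Vert=R$, with $\kappa=(d-2)/R^2$ and $d\geq3$. Let $U$ be a smooth $K$-invariant function whose gradient has at most linear growth, and put $U^\circ=U-\pi(U)$. Then, $\pi((U^\circ)^2)\leq\kappa^{-1}\pi(\Vert\nabla U\Vert^2)$. Moreover, there is a $K$-invariant vector field $b$ (tangent to the sphere, in the second case) such that $U^\circ\pi=-\dv(b\pi)$ in the sense of distributions, and
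\begin{equation}\label{eq:stein}
\pi\left[(\Vert b\Vert^2-x)_+\right]\leq\pi\left[(\kappa^{-2}\Vert\nabla U\Vert^2-x)_+\right]\hspace{1cm}\text{for all }x\geq0
\end{equation}
\end{lemma}
\textbf{Proof of Lemma \ref{lem:stein}\,:} Consider the law of $a$ under $\pi$. In the first case, it is carried by the convex set $\mathfrak a_+$, and its potential $\Vert a\Vert^2/2s-\log J$ has Hessian at least $\kappa$. In the second case, there is nothing to prove if $r=1$. Otherwise, the law has density proportional to $J$ on a convex subset of a sphere in $\mathfrak a$. This sphere has Ricci curvature $(r-2)/R^2$. The Hessian of $-\log J$ along it is at least $R^{-2}(a,\nabla\log J)=(F-r)/R^2$. The sum of these two quantities is at least $\kappa$.

In both cases, the Bakry-\'Emery curvature is at least $\kappa$. This implies the stated Poincar\'e inequality, and the gradient bound $\Vert\nabla T_tU\Vert^2\leq e^{-2\kappa t}\,T_t\Vert\nabla U\Vert^2$ for the associated reversible diffusion semigroup $T_t$ (see~\cite{bgl}, and~\cite{ags} for weighted convex domains). Put $b=\int_0^\infty\nabla T_tU\,dt$. Then $\pi(U^\circ\varphi)=\pi((b,\nabla\varphi))$ for $K$-invariant test functions $\varphi$, and hence for all test functions, by averaging over $K$. By the Cauchy-Schwarz inequality,
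$$
\Vert b\Vert^2\leq\int_0^\infty\kappa e^{-\kappa t}\,T_t\left(\kappa^{-2}\Vert\nabla U\Vert^2\right)dt
$$
Since $T_t$ preserves $\pi$, (\ref{eq:stein}) follows from Jensen's inequality. \\[0.1cm]
\indent In Lemmas \ref{lem:coercive} and \ref{lem:wave}, the gradient, the inner product $\langle\cdot,\cdot\rangle$ and the norm $|\cdot|$ refer to the metric whose Laplace operator is $D$. This metric has the same divergence as the original one, and $|X|\leq\Vert X\Vert$ for any tangent vector $X$. Integrals are still taken with respect to $\vol$. Fix $\delta\in(0,1/2)$ with $(1-c_0)(1+\delta)^2\leq1-c_0/2$, and define, for $w>0$,
$$
\phi(w)=\frac{1}{w^\delta+w^{-\delta}}\hspace{1cm}p(w)=\frac{\phi(w)}{w}\hspace{1cm}\Lambda(w)=\int_0^wp(z)\,dz
$$
Then $\phi\leq1$, $|w\phi'|\leq\delta\phi$, $|wp'|\leq2p$ and $0\leq\Lambda\leq C$. Testing an equation against the bounded function $\Lambda(w)$ is the usual truncation method for equations with $L^1$ data~\cite{boccardo}. Here, $\phi$ must also vary slowly, so that almost nothing is lost in the spectral gap.
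\begin{lemma}\label{lem:coercive}
Let $w>0$ be a smooth function, with $w$ and $|\nabla w|^2/w$ integrable. Assume that a vector field $X$ and an integrable function $\nu\geq0$ satisfy
\begin{equation}\label{eq:X}
|X|^2\leq w\left((1-c_0)H^2w+\nu\right)
\end{equation}
Then,
$$
\int p(w)\left(|\nabla w|^2+|X|^2+w^2\right)\leq C\int p(w)\langle\nabla w-X,\nabla w\rangle+C\int\nu
$$
\end{lemma}
\textbf{Proof of Lemma \ref{lem:coercive}\,:} Let $I=\int p(w)|\nabla w|^2$. Apply (\ref{eq:gap}), in the modified metric, to $\varphi=\sqrt{w\phi(w)}$. This gives $H^2\int p(w)w^2\leq(1+\delta)^2I$. By (\ref{eq:X}), $\int p(w)|X|^2\leq(1-c_0/2)I+\int\nu$. Therefore,
$$
\int p(w)\langle\nabla w-X,\nabla w\rangle\geq\frac I2-\frac12\int p(w)|X|^2\geq\frac{c_0}{4}I-\frac12\int\nu
$$
The lemma follows from these three inequalities. \\[0.1cm]
\textbf{Conclusion of the proof\,:} Here and in the proof of Proposition \ref{prop:octave}, it is enough, by positivity and density, to take $f=\Gamma_{\epsilon}f_0$, where $\epsilon>0$ and $f_0\geq0$ is non-zero, bounded and compactly supported. The functions $w$ below are then smooth and positive, with Gaussian decay on $M$, and $|\nabla w|/w$ and $Dw/w$ grow at most polynomially. This justifies the integrations by parts.

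Let $w=\int_{s_1}^{s_2}\Gamma_sf\,ds$. If $s_2=2s_1$, let $M_2$ be the product of the irreducible factors with $h_N^2s_1\geq8d_N$. If $s_1=8d$ and $s_2<\infty$ is arbitrary, let $M_2=M$. In either case, the splitting is adapted to every $s\in[s_1,s_2]$.

By Lemma \ref{lem:stein} applied to $U_s/s$, equation (\ref{eq:heat}) reads $2\partial_s\gamma_s=D\gamma_s-\dv(b_s\gamma_s)$. By $K$-invariance, this identity can be centred at any $y\in M$. Integrating it against $f(y)\,\vol(dy)\,ds$ gives
$$
Dw-\dv X=2\left(\Gamma_{s_2}f-\Gamma_{s_1}f\right)
$$
where $X$ is the corresponding superposition of the fields $b_s\gamma_s$. By the Cauchy-Schwarz inequality, (\ref{eq:X}) holds with
$$
\nu=\int_{s_1}^{s_2}f*\left[\left(\Vert b_s\Vert^2-(1-c_0)H^2\right)_+\gamma_s\right]ds
$$
By (\ref{eq:stein}) and Proposition \ref{prop:gain}, $\int\nu\leq C\Vert f\Vert_1$. Testing the equation against $\Lambda(w)$ gives $\int p(w)\langle\nabla w-X,\nabla w\rangle\leq C\Vert f\Vert_1$. Lemma \ref{lem:coercive} then shows that $\int w\phi(w)\leq C\Vert f\Vert_1$.

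Since $w\phi(w)\geq1/2$ for $w\geq1$, it follows that $\vol\{w\geq1\}\leq C\Vert f\Vert_1$. Other levels follow by homogeneity, and the case $s_2=\infty$ by monotone convergence.

\subsection{Proof of Proposition \ref{prop:octave}}
The proof has two parts. The first is a maximal inequality for a damped wave equation. The second shows that averages over shells satisfy such an equation.

\subsubsection{The damped wave equation}
A subscript $t$ denotes a derivative, and $\iint$ denotes integration over $\mathbb R\times M$. The function $w$ is assumed to be smooth and positive, with the behaviour on $M$ described above (also for $|\nabla w_t|/w$ and $w_{tt}/w$), and to decay exponentially in $t$.
\begin{lemma}\label{lem:wave}
There is an absolute constant $\ell_0$ such that the following holds for $\ell\geq\ell_0$. Assume that
\begin{equation}\label{eq:wave}
w_t+w_{tt}=\alpha(t)\left(Dw-\dv X\right)+\mu
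\end{equation}
where $\alpha$ is a Lipschitz function, and that
\begin{enumerate}
\item[(a)] $|w_t|\leq w/\ell$, $|\alpha_t|\leq\alpha/\ell$, and $\alpha\asymp\alpha_0$ for some number $\alpha_0>0$;
\item[(b)] (\ref{eq:X}) holds for each $t$;
\item[(c)] $\iint\left(w/d+|\mu|+\alpha_0\nu+(\alpha\dv X)^2/w\right)\leq\mathcal E$.
\end{enumerate}
Then, $\vol\{\sup_tw\geq2\}\leq C\mathcal E\log d$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:wave}\,:} Write $p=p(w)$, and consider the finite quantities
$$
I=\iint\alpha p\left(|\nabla w|^2+|X|^2\right)\hspace{1cm}T=\iint p\,w_t^2
$$
\textbf{step 1\,:} multiply (\ref{eq:wave}) by $\Lambda(w)$ and integrate. The left-hand side becomes $-T$, so
$$
\iint\alpha p\,\langle\nabla w-X,\nabla w\rangle\leq T+C\mathcal E
$$
By Lemma \ref{lem:coercive}, $I\leq C(T+\mathcal E)$. \\[0.1cm]
\textbf{step 2\,:} multiply (\ref{eq:wave}) by $p\,w_t$ and integrate. Since $|p'w_t|\leq2p/\ell$, the left-hand side is
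$$
T-\frac12\iint p'w_t^3\geq(1-1/\ell)\,T
$$
On the right-hand side, integration by parts in $x$ and then in $t$ gives
$$
\iint\alpha p\,w_t\,Dw=\frac12\iint\left(\alpha_tp-\alpha p'w_t\right)|\nabla w|^2\leq\frac{2I}{\ell}
$$
Since $p\leq1/w$, the term with $\dv X$ is at most $T/4+\mathcal E$, and the term with $\mu$ is at most $\mathcal E$. Hence, $T\leq C(I/\ell+\mathcal E)$ for $\ell\geq2$. If $\ell_0$ is large enough, this combines with step 1 to give $I+T\leq C\mathcal E$. \\[0.1cm]
\textbf{step 3\,:} let $g=\Psi(w)$, where $\Psi$ is a fixed smooth non-decreasing function, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $g$ has compact support, and
$$
g_t+g_{tt}=\dv\left[\alpha\Psi'(\nabla w-X)\right]+\left[\Psi'\mu+\Psi''w_t^2-\alpha\Psi''\langle\nabla w-X,\nabla w\rangle\right]
$$
Convolution in $t$ with $e^{-t}\mathbf 1_{\{t>0\}}$ inverts $1+\partial_t$, and does not increase $L^1$ or $L^2$ norms. Since $p\geq c$ on $[1,2]$, step 2 yields $g_t=\dv Y+\tilde\mu$, with the following bounds on $\mathbb R\times M$,
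\begin{equation}\label{eq:gbounds}
\alpha_0^{-1}\Vert Y\Vert_2^2+\Vert\tilde\mu\Vert_1+\alpha_0\Vert\nabla g\Vert_2^2+\Vert g_t\Vert_2^2+d^{-1}\Vert g\Vert_2^2\leq C\mathcal E
\end{equation}
The last term is bounded because $g^2\leq w$. \\[0.1cm]
\textbf{step 4\,:} let $m=\lceil\log_2d\rceil$ and $t_j=2^j\alpha_0$. Put $\Pi_j=e^{t_jD}-e^{t_{j+1}D}$ for $0\leq j<m$, and $\Pi_m=e^{t_mD}$. Then $g=g_*+\sum_{j=0}^m\Pi_jg$, where $g_*=g-e^{\alpha_0D}g$. By the spectral theorem and (\ref{eq:gbounds}),
$$
\int_M\sup_tg_*^2\leq2\Vert g_*\Vert_2\Vert\partial_tg_*\Vert_2\leq2\sqrt{\alpha_0}\,\Vert\nabla g\Vert_2\Vert g_t\Vert_2\leq C\mathcal E
$$
For the other terms, define non-negative functions $y_j$ and $z_j$ on $M$ by
$$
y_j^2=2\int_{\mathbb R}|\Pi_jg|\,|\Pi_j\dv Y|\,dt\hspace{1cm}z_j=2\int_{\mathbb R}|\Pi_j\tilde\mu|\,dt
$$
The function $S_j=\sup_t|\Pi_jg|$ satisfies $S_j^2\leq y_j^2+S_jz_j$, so $S_j\leq y_j+z_j$. The heat semigroup contracts $L^1$, so $\Vert z_j\Vert_1\leq C\mathcal E$. The spectral theorem and the bound $\Vert(-D)^{-1/2}\dv Y\Vert_2\leq\Vert Y\Vert_2$ give
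$$
\sum_{j=0}^mt_j^{-1}\Vert\Pi_jg\Vert_2^2\leq C\Vert\nabla g\Vert_2^2+t_m^{-1}\Vert g\Vert_2^2\leq C\mathcal E/\alpha_0
\hspace{1cm}
\sum_{j=0}^mt_j\Vert\Pi_j\dv Y\Vert_2^2\leq C\Vert Y\Vert_2^2\leq C\alpha_0\mathcal E
$$
By the Cauchy-Schwarz inequality, $\sum\Vert y_j\Vert_2^2\leq C\mathcal E$. Therefore, both $\Vert\sum y_j\Vert_2^2$ and $\Vert\sum z_j\Vert_1$ are at most $Cm\mathcal E$. On the set where $\sup_tw\geq2$, one has $1\leq\sup_t|g_*|+\sum y_j+\sum z_j$. The lemma follows from Chebyshev's inequality.

\subsubsection{Averages over shells}
The absolute constants $\ell\geq\ell_0$, $1/\varepsilon$, $d_0$ and $C_*$ will be chosen large, in this order. \\[0.1cm]
\textbf{step 1 (the kernel)\,:} use $u=\log V(\Vert v\Vert)$ as the radial coordinate. The image of $\vol$ under $u$ is $e^udu$. A dot denotes $d/du$, a bar denotes the mean over a sphere, and $\varphi^\circ=\varphi-\bar\varphi$. In this part, $R=\Vert v\Vert$, $n=n(R)$ and $s=s(R)$ are regarded as functions of $u$.

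Let $\mathcal J$ be the interval of values of $u$ corresponding to $R_0/4\leq R\leq4R_0$. By (\ref{eq:ns}), its length is $O(d)$, and on this interval
\begin{equation}\label{eq:onJ}
d\leq n\leq(1+4\varepsilon)d\hspace{0.8cm}F\leq2d\hspace{0.8cm}s_0/16\leq s\leq16s_0\hspace{0.8cm}0\leq\dot s\leq2s/d
\end{equation}
Choose a smooth $\zeta(u)\in[0,1]$, supported in $\mathcal J$ and equal to $1$ for $R_0/2\leq R\leq2R_0$, with $|\dot\zeta|+|\ddot\zeta|\leq C/d$. Let $\chi(x)=1/(\pi\ell\cosh(x/\ell))$. This is a probability density, with $|\chi'|\leq\chi/\ell$ and $|\chi''|\leq\chi/\ell^2$. Define
$$
k=\zeta(u)\,e^{-u}\chi(u-t)\hspace{1cm}\tilde k=\mathbf 1_{\mathcal J}(u)\,e^{-u}\chi(u-t)\hspace{1cm}w=f*k
$$
Then $|w_t|\leq w/\ell$ and $\iint w\leq Cd\Vert f\Vert_1$. For $u\leq t$, one has $e^{-t}\leq\pi\ell\,e^{-u}\chi(u-t)$. Taking $t=\log V(R')$, it follows that
\begin{equation}\label{eq:ballshell}
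\sup_{R_0\leq R'\leq2R_0}B_{R'}f\leq B_{R_0/2}f+\pi\ell\,\sup_tw
\end{equation}
The first term has $L^1$ norm $\Vert f\Vert_1$, so only $\sup_tw$ needs to be estimated.

If $s_0<C_*\log d$, let $M_2$ be a point. Otherwise, let $M_2$ be the product of the irreducible factors with $h_N^2s_0\geq128d_N$. In the latter case, (\ref{eq:onJ}) shows that $s\geq1$ and that the splitting is adapted to $s$, throughout $\mathcal J$. \\[0.1cm]
\textbf{step 2 (the equation)\,:} put $Q=R^2+\Vert a_2\Vert^2$ and $A(u)=\bar Q/s^2$, so that $A\asymp d/s_0$ on $\mathcal J$. Since $du/dR=R/s$,
$$
Dk=\frac{Q}{s^2}\,\ddot k+(Du)\,\dot k\hspace{1cm}Du=\frac{F_1+2F_2}{s}-\frac{Q\dot s}{s^3}=\frac{F_1+2F_2}{s}+O(1/s_0)
$$
By the divergence theorem, the integral of $Du$ between two spheres is the increment of $e^uA(u)$. Therefore, $\overline{Du}=A+\dot A$.

To estimate $\dot A$, note that the radial derivative of $\log\theta$ is $(F-d)/R$. Hence,
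$$
R\,\frac{d\bar Q}{dR}=2\bar Q+\overline{Q^\circ F^\circ}
$$
Along the sphere, the gradients of $Q$ and $F$ are bounded by $2R$ and $1$. By Lemma \ref{lem:stein}, the last term is at most $2R^3/(d-2)\leq CR^2$ in absolute value. Together with (\ref{eq:onJ}), this gives $|\dot A|\leq CA/d$.

Extend $A$ continuously by constants outside $\mathcal J$, and put $\alpha(t)=1/A(t)$ and $\alpha_0=s_0/d$. Condition (a) of Lemma \ref{lem:wave} holds once $d_0$ is large enough.

Write $\chi_j=(\chi^{(j)}/\chi)(u-t)$. Up to errors $O(\tilde k/d)$, which come from derivatives of $\zeta$,
$$
\dot k=-(1-\chi_1)k\hspace{1cm}\ddot k=(1-2\chi_1+\chi_2)k\hspace{1cm}\ddot k+\dot k=k_t+k_{tt}
$$
Insert these into $Dk=A(\ddot k+\dot k)+\dot A\dot k+\ddot k\,Q^\circ/s^2+\dot k\,(Du)^\circ$, whose coefficients are all $O(d/s_0)$. The result is
$$
Dk=A(u)(k_t+k_{tt})-\frac{U^\circ}{s}\,k+O(\tilde k/s_0)
\hspace{0.8cm}
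U=(1-\chi_1)(F_1+2F_2)-(1-2\chi_1+\chi_2)\frac{\Vert a_2\Vert^2}{s}
$$
Apply Lemma \ref{lem:stein} to $U/s$ on each sphere. Since $k$ is constant on spheres, this gives a tangential field $b$ with $kU^\circ/s=-\dv(bk)$. Also, $|\alpha(t)A(u)-1|\leq C|u-t|/d$. Therefore,
$$
k_t+k_{tt}=\alpha(t)\left(Dk-\dv(bk)\right)+O\left((1+|u-t|)\,\tilde k/d\right)
$$
Centring this identity at $y$ and integrating against $f(y)\,\vol(dy)$ gives (\ref{eq:wave}). Since $\mathcal J$ has length $O(d)$, one has $\iint|\mu|\leq C\ell\,\Vert f\Vert_1$. By the Cauchy-Schwarz inequality, condition (b) holds with
$$
\nu=f*\left[\left(\Vert b\Vert^2-(1-c_0)H^2\right)_+k\right]
$$
\textbf{step 3 (the drift)\,:} let $\Theta=(s\kappa)^{-2}\Vert\nabla U\Vert^2$, where the gradient is taken along the sphere and $\kappa=(d-2)/R^2$. Note that $(s\kappa)^{-1}=n/(d-2)=1+O(\varepsilon+1/d)$. By (\ref{eq:stein}),
\begin{equation}\label{eq:nu}
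\iint\nu\leq\Vert f\Vert_1\iint\left(\Theta-(1-c_0)H^2\right)_+k
\end{equation}
If $s_0<C_*\log d$, then $U=(1-\chi_1)F$ and $\Theta\leq C$. In this case, $\alpha_0\iint\nu\leq Cs_0\Vert f\Vert_1$.

If $s_0\geq C_*\log d$, divide $\mathcal J$ into $O(d)$ intervals of length at most one. Consider one of them, and let $\hat s$ be the value of $s$ at its right endpoint. On this interval, $s=\hat s\,(1+O(1/d))$, by (\ref{eq:onJ}). Since $\chi_1$, $\chi_2$ and $s$ are constant on spheres,
$$
\sqrt\Theta\leq\Vert\nabla U_{\hat s}\Vert+C\left(\frac1\ell+\varepsilon+\frac1d\right)\left(1+\frac{\Vert a_2\Vert}{\hat s}\right)
$$
with $C$ independent of $\ell$ and $\varepsilon$. Choose $\ell$, $\varepsilon$ and $d_0$ so that this implies $\Theta\leq\Xi_{\hat s}$. On the same interval, the first bound in (\ref{eq:domination}) gives $\int k\,dt\leq e^{-u}\leq C\sqrt d\,\gamma_{\hat s}$. By Proposition \ref{prop:gain},
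$$
\iint\left(\Theta-(1-c_0)H^2\right)_+k\leq Cd^{3/2}e^{-cs_0}\leq Cd/s_0
$$
provided that $C_*$ is large enough. In this case, (\ref{eq:nu}) gives $\alpha_0\iint\nu\leq C\Vert f\Vert_1$.

In both cases, $\iint\Theta k\leq Cd$. Since $-\dv X=f*(kU^\circ/s)$, the Cauchy-Schwarz inequality and the Poincar\'e inequality of Lemma \ref{lem:stein} yield
$$
\iint\frac{(\alpha\dv X)^2}{w}\leq C\alpha_0^2\,\Vert f\Vert_1\iint\left(\frac{U^\circ}{s}\right)^{2}k\leq C\alpha_0^2\,\Vert f\Vert_1\iint\kappa\,\Theta k\leq C\,\frac{s_0}{d}\,\Vert f\Vert_1
$$
and $s_0\leq R_0^2/d\leq d$. Condition (c) therefore holds with $\mathcal E=C(1+s_0)\Vert f\Vert_1$ in the first case, and with $\mathcal E=C\Vert f\Vert_1$ in the second. Proposition \ref{prop:octave} follows from Lemma \ref{lem:wave}, (\ref{eq:ballshell}) and homogeneity.

\subsection{Proof of Proposition \ref{prop:local}}
The idea is to apply the selection argument of Stein and Str\"omberg~\cite{ss} to whole blocks of radii. Let $I_j=[R_1d^{-j-1},R_1d^{-j}]$ for $j\geq0$. It is enough to consider finitely many indices $j$, all of the same parity. Then, $\max I_j\leq(\min I_i)/d$ whenever $i<j$.

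Let $f\geq0$, and let $E_j$ be the set where $\sup_{R\in I_j}B_Rf>1$. For $x\in E_j$, choose a measurable radius $R_j(x)\in I_j$ such that $T_jf(x)=B_{R_j(x)}f(x)$ exceeds $1$. The operator $T_j$ is linear and positive, with weak-type constant at most $A$.

First, note that for any measurable $E\subset E_j$ there is a function $g$ with
\begin{equation}\label{eq:dual}
0\leq g\leq\mathbf 1_E\hspace{1cm}\int g\geq\vol(E)/2\hspace{1cm}T_j^*g\leq2A
\end{equation}
Indeed, assume $\vol(E)>0$. The first two conditions define a convex, weak-$*$ compact subset of $L^\infty(E)$. For any probability density $\varphi$, the indicator $g$ of $E\cap\{T_j\varphi\leq2A/\vol(E)\}$ belongs to this set, and satisfies $\int\varphi\,T_j^*g\leq2A$. The minimax theorem provides a single $g$ which works for all $\varphi$.

Now, proceed by increasing $j$. Let $E_j'=E_j\cap\{\sum_{i<j}\tilde g_i\leq A\}$, choose $g_j$ satisfying (\ref{eq:dual}) for $E=E_j'$, and put
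$$
\tilde g_j(y)=\int\frac{g_j(x)}{V(R_j(x))}\,\mathbf 1_{\{d(x,y)\leq(1+1/d)R_j(x)\}}\,\vol(dx)
$$
By (\ref{eq:ns}), $V((1+1/d)R)\leq CV(R)$ for $R\leq d$. Hence $\int\tilde g_j\leq C\int g_j$, and
\begin{equation}\label{eq:union}
\vol\Big(\bigcup_jE_j\Big)\leq\sum_j\vol(E_j')+\frac1A\sum_j\int\tilde g_j\leq C\sum_j\int g_j
\end{equation}
Given $y$ with $\sum_iT_i^*g_i(y)>0$, let $j$ be the largest index with $T_j^*g_j(y)>0$. Some $x\in E_j'$ is then within distance $\max I_j$ of $y$. By the separation of the blocks,
$$
\sum_{i<j}T_i^*g_i(y)\leq\sum_{i<j}\tilde g_i(x)\leq A
$$
Thus, $\sum_jT_j^*g_j\leq3A$ almost everywhere, and $\sum_j\int g_j\leq\sum_j\int g_j\,T_jf\leq3A\Vert f\Vert_1$. Together with (\ref{eq:union}), this proves the proposition.

\end{document}
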